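# Extremal Instances for Hashing-based Discrete Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashing-based algorithms estimate the weight of a formula by testing whether sets of witnesses survive random XOR constraints. The probability of survival depends on the shape of a set as well as on its size, and the analyses of WISH and SWITCH control this dependence through two or three moments. We ask which shapes are the best and the worst.

We give the exact answer for every size and every number of constraints. Affinely independent sets survive most often, and initial intervals of the binary order survive least often. When one survivor is expected, the survival probability always exceeds $1-2^{-1}+2^{-3}-2^{-6}+\cdots=0.6103\ldots$, and is asymptotically at most $1-1/e=0.6321\ldots$. The previous lower bound was $9/16$, and 3-wise independence alone cannot give more than $1/2$. We extend both inequalities to weighted instances. We then show that WISH and SWITCH compute the same estimate apart from their treatment of singletons, and we determine their exact approximation factors. These were bounded by 8, and are about 5.65 and 4.11.

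## 1 Introduction

Given a boolean formula $F$ and a non-negative weight function $\rho$, discrete integration asks for the total weight $\rho(F)$ of the witnesses of $F$. The exact problem is #P-hard [18], but it can be approximated by adding random constraints to $F$ and calling an NP oracle [17]. The algorithm WISH of Ermon et al. [8] does so with optimization queries. Its dual SWITCH, due to de Colnet and Meel [7], uses weight thresholds.

Both algorithms depend on one quantity: the probability that some element of a set $S$ satisfies $m$ random XOR constraints. Let $\lambda=|S|/2^m$ be the expected number of such elements. At $\lambda=1$, pairwise independence shows that $S$ survives with probability at least $1/2$. De Colnet and Meel invoke 3-wise independence to raise this to $9/16$, and they bound the approximation factor of both algorithms by 8. To our knowledge these are the best bounds to date. Moment arguments do not say which instances are hard, however, or how much of the factor 8 is real.

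Our main contribution is to identify the extremal instances. Read assignments as binary integers, and let $Q_m(s)$ be the probability that no element of $\{0,\dots,s-1\}$ survives. We prove that every set $S$ of size $s$ satisfies

$$(1-2^{-m})^s\;\le\;\Pr[\text{no element of }S\text{ survives}]\;\le\;Q_m(s).$$

Both bounds are attained, and we compute $Q_m(s)$ explicitly. They are close where a median estimator operates: for large $m$, every set reaches survival probability $1/2$ at a value of $\lambda$ between $0.693$ and $0.707$. Similar bounds hold when each assignment has its own threshold on the hash value.

A second contribution is an exact analysis of WISH and SWITCH. The same inequalities also show that a single minimum over hash values has median within 1% of its target, and that affine sources are the worst case for extracting Shannon entropy with a random matrix.

The proofs draw on two lines of work. Compression in $\mathbb F_2^n$ is an established technique [2,12]. Huczynska, Rakhmonov and Yip [14] use the compressions of Section 3.2 to show that intervals maximize the number of solutions of one additive equation. We apply them to survival, which involves all affine relations in $S$ at once. The left inequality is an analogue of the bound of Csikvári and Lin [6] on colorings of bipartite graphs, and our proof uses the same idea of exchanging two colors. It is also a Sidorenko inequality in the sense of Frederickson and Yepremyan [9], who treat special sets $S$, such as subspaces, and arbitrary sets of allowed hash values. We treat every $S$, with the allowed values forming a final interval.

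Other recent work concerns different statistics of the same hash family. Bshouty [3] gives nearly sharp upper tails for the load of one bucket. Xu [19] maximizes the frequency of a given intersection size without fixing $|S|$. Chen et al. [4] show that the *location* of the minimum hash value can be biased by a logarithmic factor. Our bounds concern its *value*.

Section 2 fixes notation. Section 3 proves the inequalities, and Section 4 applies them to the algorithms. Section 5 concludes, and the Appendix computes $Q_m$.

## 2 Preliminaries and Notations

We identify a bit vector $\sigma$ with the integer $\sum_{j\ge0}2^j\sigma[j]$, and order vectors accordingly. The *top bit* of $v\neq0$ is the largest $j$ with $v[j]=1$. Of the two vectors $\sigma$ and $\sigma\oplus v$, the smaller has a 0 in that position. We write $I_s=\{0,\dots,s-1\}$.

**Weight function.** Let $F$ have $n$ variables. Put $w(\sigma)=\rho(\sigma)$ if $\sigma\models F$ and $w(\sigma)=0$ otherwise, so that $\rho(F)=\sum_\sigma w(\sigma)$. As in [7], non-zero weights lie in $[2^{-p},1]$, and the quantile $q_i$ is the $2^i$-th largest value of $w$, counted with multiplicity. Let $\bar w$ be $w$ with each non-zero value rounded down to a power of two, and let $S_u=\{\sigma:\bar w(\sigma)\ge u\}$. Then

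$$\rho(F)/2\;\le\;\int_0^1|S_u|\,du\;\le\;\rho(F).\tag{1}$$

**XOR hash functions.** The family $H_{\rm xor}(n,m)$ consists of the maps $h(\sigma)=A\sigma\oplus b$ with $A\in\{0,1\}^{m\times n}$ and $b\in\{0,1\}^m$. Unless stated otherwise, $m\ge1$ and $h$ is uniform in this family. Its values are 3-wise independent [10], and they are fully independent on any affinely independent set.

**Survival.** For $S\subseteq\{0,1\}^n$, let

$$X_S=|\{\sigma\in S:h(\sigma)=0\}|,\qquad \mathrm{miss}_m(S)=\Pr[X_S=0].$$

The set *survives* if $X_S>0$. We put $Q_m(s)=\mathrm{miss}_m(I_s)$, which is the same for all $n$ with $2^n\ge s$.

## 3 A Framework for Survival Probabilities

Each comparison in this section has two steps:

1. reveal all constraints but one, in a suitable basis;
2. compare two linear systems for the remaining constraint.

The second step rests on the following fact.

**Lemma 1.** *Let $f$ be uniform in $H_{\rm xor}(n,1)$. For any assignments $\sigma_1,\dots,\sigma_r$, not necessarily distinct, and any bits $\epsilon_1,\dots,\epsilon_r$,*

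$$\Pr[\forall i:\ f(\sigma_i)=\epsilon_i]\;\le\;\Pr[\forall i:\ f(\sigma_i)=1].$$

*Equality holds if and only if the left side is positive.*

*Proof.* The two events are linear systems in the coefficients of $f$, with the same matrix. All consistent systems with that matrix have equally many solutions. The second system is consistent because the constant function 1 solves it. ∎

For the first step, take $c\in\{0,1\}^m\setminus\{0\}$ with top bit $j$. Let $f(\sigma)=h(\sigma)[j]$ and $g(\sigma)=h(\sigma)\oplus f(\sigma)c$. Bit $j$ of $g$ is identically 0. Its other bits, together with $f$, come from those of $h$ by an invertible linear transformation. Hence $f$ is uniform in $H_{\rm xor}(n,1)$ and independent of $g$. Moreover,

$$h(\sigma)=g(\sigma)\oplus f(\sigma)c\qquad\text{and}\qquad g(\sigma)<g(\sigma)\oplus c.\tag{2}$$

We call this *splitting $h$ along $c$*.

### 3.1 From XOR hashing to independent hashing

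**Lemma 2.** *For every $d:\{0,1\}^n\to\{0,\dots,2^m\}$,*

$$\Pr[\forall\sigma:\ h(\sigma)\ge d(\sigma)]\;\ge\;\prod_\sigma\bigl(1-d(\sigma)2^{-m}\bigr).$$

*Proof.* Fix a set $U$ and an assignment $x\notin U$. Let $\mathcal E$ be the event that $h(\sigma)\ge d(\sigma)$ for all $\sigma\in U$. We claim that $P(y)=\Pr[\mathcal E\text{ and }h(x)=y]$ is non-decreasing in $y$.

Let $y<y'$. Split $h$ along $c=y\oplus y'$ and condition on $g$. By (2), each condition $h(\sigma)\ge d(\sigma)$ is now always true, always false, or equivalent to $f(\sigma)=1$. So $\mathcal E$ is either impossible or says that $f=1$ on a certain set.

If $g(x)\ne y$, then $h(x)$ is neither $y$ nor $y'$. If $g(x)=y$, then $h(x)=y$ means $f(x)=0$, and $h(x)=y'$ means $f(x)=1$. Applying Lemma 1 and averaging over $g$ gives $P(y)\le P(y')$.

It follows that

$$\Pr[\mathcal E\text{ and }h(x)\ge d(x)]=\sum_{y\ge d(x)}P(y)\;\ge\;\bigl(1-d(x)2^{-m}\bigr)\Pr[\mathcal E].\tag{3}$$

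Adding the assignments to $U$ one at a time proves the lemma. ∎

### 3.2 From arbitrary sets to intervals

**Definition 1.** *For $v\ne0$, partition $\{0,1\}^n$ into the pairs $\{x,x\oplus v\}$. The compression $C_vS$ is obtained from $S$ as follows: in each pair containing exactly one element of $S$, replace that element by the smaller member of the pair.*

A pair is *full* if both its members lie in $S$. Compression preserves $|S|$ and the full pairs. Below we use the convention $0^0=1$, so that $z=0$ gives the miss probability.

**Lemma 3.** *For all $z\in[0,1]$ and $v\neq0$,*

$$\mathbb E\bigl[z^{X_S}\bigr]\;\le\;\mathbb E\bigl[z^{X_{C_vS}}\bigr]\;\le\;\mathbb E\bigl[z^{X_{I_{|S|}}}\bigr].$$

*Proof.* Let $j$ be the top bit of $v$. The hyperplane $L=\{x:x[j]=0\}$ consists of the smaller members of the pairs. Put $c=Av$. Column $j$ of $A$ is a summand of $c$ and does not affect $h|_L$, so $h|_L$ is a uniform affine map independent of $c$.

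Condition on $c$. If $c=0$, then $h$ is constant on each pair and $X_S=X_{C_vS}$. Otherwise, split $h|_L$ along $c$ and condition on $g$. For $x\in L$ and $\epsilon\in\{0,1\}$,

$$h(x\oplus\epsilon v)=0\iff g(x)=0\ \text{ and }\ f(x)=\epsilon.$$

Only the pairs with $g(x)=0$ matter. Let $N$ of them be full; each of these contains exactly one survivor. Let $U$ be the set of $x\in L$ with $g(x)=0$ whose pair contains exactly one element of $S$, and write that element as $x\oplus\epsilon_xv$. Then

$$z^{X_S}=z^N\prod_{x\in U}\bigl(z+(1-z)\mathbf 1[f(x)=1\oplus\epsilon_x]\bigr).\tag{4}$$

For $C_vS$ the same formula holds with every $\epsilon_x=0$. Expand the product. Its coefficients are non-negative, so Lemma 1, applied to each term, gives the first inequality.

If $S\ne I_{|S|}$, there are $y<x$ with $x\in S$ and $y\notin S$. Compression along $x\oplus y$ strictly decreases the sum of the elements of $S$. Thus finitely many compressions turn any set into the interval of the same size, which gives the second inequality. ∎

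The next lemma describes the extremal value. Its proof, with an exact formula for $Q_m(s)$, is in the Appendix.

**Lemma 4.** *For each dyadic rational $\lambda\ge0$, the sequence $Q_m(\lambda2^m)$, defined when $\lambda 2^m$ is an integer, is non-decreasing. Let $\Phi(\lambda)$ be its limit.*

1. *$\Phi$ extends to a non-increasing 1-Lipschitz function on $[0,\infty)$. For $\lambda\le\lambda'\le1$, it satisfies $\Phi(\lambda)-\Phi(\lambda')\ge(1-\lambda')(\lambda'-\lambda)$.*
2. *If $\lambda=2^k$ with $k\in\mathbb Z$, then $\Phi(\lambda)=\sum_{j\ge1}(-1)^{j-1}2^{-j(j+1)/2}\lambda^{-j}$.*
3. *The equation $\Phi(\lambda)=1/2$ has a unique solution $\lambda^*$, and $0.7058<\lambda^*<0.7068$.*

**Theorem 1.** *Every set $S\subseteq\{0,1\}^n$ of size $s$ satisfies*

$$(1-2^{-m})^s\;\le\;\mathrm{miss}_m(S)\;\le\;Q_m(s)\;\le\;\Phi(s/2^m).$$

*The first inequality is an equality exactly when $S$ is affinely independent. The second is an equality for $S=I_s$. When $s$ is a power of two, it is an equality exactly for affine subspaces.*

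*Proof.* The inequalities follow from Lemma 2 with $d=\mathbf 1_S$, Lemma 3 with $z=0$, and Lemma 4.

An affinely independent set has independent hash values, so it attains the first bound. Suppose instead that some $x\in S$ lies in the affine hull of $U=S\setminus\{x\}$. In the proof of Lemma 2, take $y=0$ and any $y'>0$. The event $g\equiv0$ has positive probability. On it, $\mathcal E$ says that $f=1$ on $U$, which forces $f(x)=1$. Hence $P(0)<P(y')$ and (3) is strict.

Now let $s$ be a power of two. All affine subspaces of size $s$, including $I_s$, have the same miss probability. Conversely, if $S$ attains $Q_m(s)$, then every compression on the way from $S$ to $I_s$ preserves the miss probability. Working backwards, it suffices to show that $S$ is an affine subspace whenever $C_vS$ is one and $\mathrm{miss}_m(S)=\mathrm{miss}_m(C_vS)$.

If $C_vS$ contains a full pair, it is a union of full pairs, and $S=C_vS$. Otherwise, consider (4) with $z=0$, $c\ne0$ and $g\equiv0$. Here $N=0$ and $U=C_vS$. The equality case of Lemma 1 shows that $x\mapsto\epsilon_x$ is affine on $U$. So $S$ is the image of $U$ under the affine map $x\mapsto x\oplus\epsilon_xv$. ∎

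The table gives the extreme survival probabilities as $m\to\infty$ with $\lambda=s/2^m$ fixed. Its first row is the usual bound $\max\{\lambda-\lambda^2/2,\ \lambda/(1+\lambda)\}$.

| $\lambda$ | 1/4 | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Lower bound from two moments | 0.2188 | 0.3750 | 0.5000 | 0.6667 | 0.8000 |
| Exact minimum, $1-\Phi(\lambda)$ | 0.2206 | 0.3897 | 0.6103 | 0.7794 | 0.8826 |
| Exact maximum, $1-e^{-\lambda}$ | 0.2212 | 0.3935 | 0.6321 | 0.8647 | 0.9817 |

### 3.3 From sets to staircases

A discrete integral is the area under a staircase [7]. We now bound the probability that the graph of $h$ avoids a staircase in terms of that area alone. The upper bound holds for any region.

**Lemma 5.** *For every $D\subseteq\{0,1\}^n\times\{0,1\}^m$,*

$$\Pr[\forall\sigma:\ (\sigma,h(\sigma))\notin D]\;\le\;Q_m(|D|).$$

*Proof.* For an $m\times m$ binary matrix $B$, put

$$\phi(B)=\Pr[\forall(\sigma,y)\in D:\ h(\sigma)\ne By].$$

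We must bound $\phi(\mathrm{Id})$. For invertible $G$ we have $\phi(GB)=\phi(B)$, since $G^{-1}h$ is uniform.

Replacing row $j$ of $B$ by zeros cannot decrease $\phi$. To see this, condition on the other bits of $h$. Let $D'$ consist of the $(\sigma,y)\in D$ for which $h(\sigma)$ and $By$ agree on those bits. The event requires $h(\sigma)[j]=1\oplus(By)[j]$ for all $(\sigma,y)\in D'$. After the replacement it requires $h(\sigma)[j]=1$ for the same pairs, so Lemma 1 applies.

Every $B$ can be written as $GPG'$, with $G,G'$ invertible and $P$ diagonal. Therefore

$$\phi(B)=\phi(PG')\ge\phi(G')=\phi(\mathrm{Id}).$$

Now choose $B$ uniformly. The map $(\sigma,y)\mapsto h(\sigma)\oplus By$ is uniform in $H_{\rm xor}(n+m,m)$. Theorem 1 gives $\phi(\mathrm{Id})\le\mathbb E[\phi(B)]=\mathrm{miss}_m(D)\le Q_m(|D|)$. ∎

**Theorem 2.** *Let $d:\{0,1\}^n\to\{0,\dots,2^m\}$ and $s=\sum_\sigma d(\sigma)$. Then*

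$$\prod_\sigma\bigl(1-d(\sigma)2^{-m}\bigr)\;\le\;\Pr[\forall\sigma:\ h(\sigma)\ge d(\sigma)]\;\le\;Q_m(s)\;\le\;\Phi(s/2^m).$$

*Proof.* Apply Lemma 2, Lemma 5 with $D=\{(\sigma,y):y<d(\sigma)\}$, and Lemma 4. ∎

### 3.4 On the limitations of 3-wise independence

Let $q=2^m$, identify $\{0,1\}^m$ with $\mathbb F_q$, and take $h(x)=\alpha x^2+\beta x+\gamma$ with uniform coefficients. This family is 3-wise independent. Each member is even a system of XOR constraints, because squaring is $\mathbb F_2$-linear.

Take $S=\mathbb F_q$, so that $\lambda=1$. Exactly $q(q+1)/2$ monic quadratics have a root. Hence $S$ survives with probability

$$\frac{1-q^{-2}}2+\frac{1-q^{-1}}q+q^{-3}\;<\;\frac12+\frac1q.$$

This is below $9/16$ for $m\ge4$ and tends to $1/2$. The survival bound $9/16$ of [7] is correct by Theorem 1, but it cannot follow from 3-wise independence of the hash values alone.

The field also matters. Over $\mathbb F_3$, one random affine constraint misses a line with probability $6/27$ and three affinely independent points with probability $8/27$. This reverses the order in Theorem 1.

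## 4 Algorithms

### 4.1 A common estimator for WISH and SWITCH

Let $T$ be odd and let $h^1,\dots,h^T$ be independent and uniform in $H_{\rm xor}(n,n)$. Write $h^t_k$ for the first $k$ constraints of $h^t$. A set *passes level $k$* if it survives $h^t_k$ for a majority of the indices $t$. For $S\ne\emptyset$, let $\hat c(S)=2^k$, where $k\le n$ is the highest level that $S$ passes. Put $\hat c(\emptyset)=0$.

We use the algorithms of [7] without their final multiplication by $\sqrt2$, which only recenters the output.

- **WISH** lets $\hat q_i$ be the median over $t$ of $\max\{\bar w(\sigma):h^t_i(\sigma)=0\}$, where an empty maximum is 0. It returns $\hat q_0+\sum_{i=1}^n2^{i-1}\hat q_i$.
- **SWITCH** lets $\hat\tau_i=\hat c(S_{2^{-i}})$, except that $\hat\tau_i=1$ if this set is a singleton. It returns $2^{-p}\hat\tau_p+\sum_{i=0}^{p-1}2^{-i-1}\hat\tau_i$.

Here WISH uses $i$ constraints at level $i$, following the text and Lemma 1 of [7]. The listing there has $i+1$.

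**Lemma 6.** *WISH returns $\int_0^1\hat c(S_u)\,du$. SWITCH returns the same integral with $\hat c$ replaced by 1 on singletons.*

*Proof.* For $u>0$, we have $\hat q_i\ge u$ exactly when $S_u$ passes level $i$. Write $\hat q_i=\int_0^1\mathbf 1[\hat q_i\ge u]\,du$ and use $1+\sum_{i=1}^k2^{i-1}=2^k$. This proves the first claim.

For the second, $S_u=S_{2^{-i}}$ when $2^{-i-1}<u\le2^{-i}$, and $S_u=S_{2^{-p}}$ when $0<u\le2^{-p}$. ∎

Thus the two algorithms sum one random staircase, by rows and by columns.

### 4.2 The exact guarantees of WISH and SWITCH

We first give the optimal form of Lemma 1 of [7], in which both constants were $9/16$.

**Lemma 7.** *Let $1\le i\le n$, and let $m_i$ be the largest value of $w$ among the assignments satisfying $i$ random constraints. Then*

$$\Pr[m_i\ge q_i]\ge1-\Phi(1)=0.6103\ldots,\qquad\Pr[m_i\le q_{i-1}]\ge e^{-1/2}=0.6065\ldots$$

*Neither constant can be increased.*

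*Proof.* At least $2^i$ assignments have weight at least $q_i$, and at most $2^{i-1}-1$ have weight above $q_{i-1}$. Apply Theorem 1 together with

$$1-2^{-i}\ge e^{-1/(2^i-1)}.\tag{5}$$

For sharpness, let $i\to\infty$. Take $w$ to be the indicator of $I_{2^i}$ for the first bound, and of $2^{i-1}-1$ affinely independent points for the second. ∎

**Theorem 3.** *Let $0<\eta\le1/100$, and let $T\ge8\eta^{-2}\ln\bigl(2(\min(n,p)+1)/\delta\bigr)$ be odd. With probability at least $1-\delta$,*

$$\frac{\rho(F)}{4(\lambda^*+\eta)}\le\mathsf{WISH}\le2\rho(F),\qquad\frac{\rho(F)}{4(\lambda^*+\eta)}\le\mathsf{SWITCH}\le\frac{16}{11}\rho(F).$$

*For $\delta<1/2$, no choice of odd $T$ improves any of the constants $1/(4\lambda^*)$, $2$ and $16/11$.*

*Proof.* Put $a=\lambda^*+\eta<3/4$. We require the following of all sets $S_u$ and levels $k\le n$:

- (i) if $|S_u|\ge a2^k$, then $S_u$ passes level $k$;
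- (ii) if $k\ge2$ and $|S_u|<\frac{11}{16}2^k$, then $S_u$ does not pass level $k$.

In case (i), Theorem 1 and Lemma 4 bound the miss probability by $\Phi(a)\le1/2-\eta/4$.

In case (ii), the miss probability is at least $(1-2^{-k})^{|S_u|}$. This is at least $(3/4)^2$ for $k=2$ and at least $(7/8)^5$ for $k=3$. For $k\ge4$, integrality gives $|S_u|\le\frac{11}{16}(2^k-1)$, so by (5) it is at least $e^{-11/16}$. All three numbers exceed $0.5025\ge1/2+\eta/4$.

By Hoeffding's inequality, each requirement fails with probability at most $e^{-T\eta^2/8}$. The sets $S_u$ are nested, and passing is monotone in both the set and the level. So it suffices to check one requirement of each type per level, or alternatively one of each type per set. There are $n+1$ levels and at most $p+1$ sets. Hence all requirements hold with probability at least $1-\delta$.

Assume they hold, and let $s=|S_u|\ge1$. The largest $k$ with $a2^k\le s$ lies in $\{0,\dots,n\}$, because $1/2<a<1$. Thus (i) gives $\hat c(S_u)>s/(2a)$. Requirement (ii) gives $\hat c(S_u)\le\max(2,16s/11)$, which equals $16s/11$ unless $s=1$. Lemma 6 and (1) now yield the stated bounds.

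For sharpness, note that an event of probability at least $1/2$ occurs in a majority of the $T$ runs with probability at least $1/2$. Each outcome below therefore has probability at least $1/2$, for every odd $T$.

- Take one witness, of weight 1. It survives one constraint with probability $1/2$, and WISH returns at least $2\rho(F)$.
- Take 11 affinely independent witnesses of weight 1. They survive four constraints with probability $1-(15/16)^{11}>1/2$, and SWITCH returns at least $16=\frac{16}{11}\rho(F)$.
- Take a dyadic $\lambda\in(0,\lambda^*)$ and a large $k$ with $Q_k(\lambda2^k)>1/2$. Let the witnesses be $I_{\lambda2^k}$, each of weight $1-2^{-r}$, so that $\bar w=1/2$ on them. This set fails level $k$, and both algorithms return at most $2^{k-2}=\rho(F)/\bigl(4\lambda(1-2^{-r})\bigr)$.

In the last example, let $\lambda\to\lambda^*$ and $r\to\infty$. ∎

As in [7], measure the approximation factor by the ratio of the two endpoints. Its exact infimum is $8\lambda^*\approx5.65$ for WISH and $64\lambda^*/11\approx4.11$ for SWITCH. For fixed $\eta$, the oracle bounds of [7] continue to hold up to a constant factor.

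### 4.3 Discrete integration by a single minimum

Most of the error in Theorem 3 comes from rounding weights and counts to powers of two. Theorem 2 bounds what remains without this rounding. For $\rho(F)>0$, consider

$$R=\min_{\sigma:\,w(\sigma)>0}\ \frac{h(\sigma)}{2^m\,w(\sigma)}.$$

With independent noise in place of $h$, this is the minimum-rank estimator of Cohen [5], a relative of the Gumbel-max method [13]. Here the noise has only $m(n+1)$ random bits. Computing $R$ takes one optimization query, although its objective, unlike that of WISH, involves the hash value.

**Theorem 4.** *Let $\kappa=\max_\sigma w(\sigma)/\rho(F)$. For $0\le\lambda\le1$,*

$$e^{-\lambda}-\kappa/2-2^{n-m}\;\le\;\Pr[\rho(F)R\ge\lambda]\;\le\;\Phi(\lambda).$$

*If $\kappa/2+2^{n-m}\le10^{-5}$, then $0.7/\mu$ is within a factor $1.01$ of $\rho(F)$ for every median $\mu$ of $R$.*

*Proof.* Put $t_\sigma=\lambda w(\sigma)/\rho(F)$ and $d(\sigma)=\lceil2^mt_\sigma\rceil$. The event in question is that $h(\sigma)\ge d(\sigma)$ for all $\sigma$. Since $\sum_\sigma d(\sigma)\ge\lambda2^m$, Theorem 2 gives the upper bound.

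Each factor $1-d(\sigma)2^{-m}$ differs from $e^{-t_\sigma}$ by at most $2^{-m}+t_\sigma^2/2$, and $\sum_\sigma t_\sigma^2\le\kappa$. Two products of numbers in $[0,1]$ differ by at most the sum of the differences of their factors. Theorem 2 therefore gives the lower bound.

Finally, $e^{-0.6931}>1/2+10^{-5}$ and $\Phi(0.7068)<1/2$. Hence $0.6931\le\rho(F)\mu\le0.7068$. ∎

The hypothesis can always be arranged. Add 20 variables that affect neither $F$ nor the weights, and take $m$ to be 20 more than the new number of variables. This multiplies $\rho(F)$ by $2^{20}$ and ensures $\kappa\le2^{-20}$.

### 4.4 On the extension to sparse constraints and entropy

Short XOR constraints are often preferred because solvers handle them more easily [11]. On every instance, shortening them can only lower the survival probability.

**Proposition 1.** *Let $b$ be uniform and independent of $A$. Let the entries of $A$ be independent, with $\Pr[A_{ij}=1]=p_{ij}\le1/2$. For every $S$, the probability $\Pr[X_S=0]$ is non-increasing in each $p_{ij}$. In particular, it is at least $(1-2^{-m})^{|S|}$.*

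*Proof.* Condition on all constraints but the $i$-th, and let $U$ be the set of their survivors in $S$. If $U$ is empty, $p_{ij}$ has no effect. Otherwise, let $V$ be the span of the differences of elements of $U$. The last constraint removes all of $U$ exactly when its row is orthogonal to $V$ and $b_i$ takes one particular value. By orthogonality of characters, this has probability

$$\frac1{2|V|}\sum_{v\in V}\ \prod_{j:\,v[j]=1}(1-2p_{ij}),$$

which is non-increasing in each $p_{ij}$. The last claim follows from Theorem 1. ∎

The leftover hash lemma, in the form of Bennett et al. [1], gives $H(h(Z)\mid h)\ge m-2^{m-k}/\ln2$ for a source $Z$ of collision entropy $k$. Pathegama and Barg [16] extend it to Rényi divergences for linear hashing. Under a min-entropy hypothesis, we obtain the exact worst case for Shannon entropy.

**Proposition 2.** *Let $Z$ be a random assignment independent of $h$. Replacing $h$ by a fully random function does not decrease $H(h(Z)\mid h)$. If $Z$ has min-entropy at least an integer $k$, then*

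$$H(h(Z)\mid h)\;\ge\;\mathbb E[\operatorname{rank}M]\;\ge\;m-2^{m-k},$$

*where $M$ is a uniform $m\times k$ binary matrix. The first bound is attained when $Z$ is uniform on an affine subspace of dimension $k$.*

*Proof.* Let $Y=\sum_{\sigma:h(\sigma)=0}\Pr[Z=\sigma]$. All buckets have the same distribution, so $\mathbb E[Y]=2^{-m}$ and $H(h(Z)\mid h)=-2^m\mathbb E[Y\log_2Y]$. The identity

$$y\ln y=\int_0^\infty\bigl(e^{-ty}-1+y(1-e^{-t})\bigr)\frac{dt}{t^2}$$

shows that increasing $\mathbb E[e^{-tY}]$ for all $t>0$ can only decrease the entropy.

Let $U$ contain each $\sigma$ independently with probability $1-e^{-t\Pr[Z=\sigma]}$. By Theorem 1,

$$\mathbb E[e^{-tY}]=\mathbb E[\mathrm{miss}_m(U)]\ge\mathbb E\bigl[(1-2^{-m})^{|U|}\bigr].$$

The right side is the value for a fully random function, which proves the first claim.

A source of min-entropy at least $k$ is a mixture of uniform distributions on sets of size $2^k$. By concavity of entropy, it suffices to treat one such set $S$, for which $Y=2^{-k}X_S$. By Lemma 3, the entropy is smallest for $S=I_{2^k}$. There it is the expected rank of the first $k$ columns of $A$. Finally, $m-\operatorname{rank}M$ is at most the number of non-zero vectors in the left kernel of $M$, and that number has mean $(2^m-1)2^{-k}$. ∎

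## 5 Conclusion

The probability that a set survives random XOR constraints lies between that of an interval and that of an affinely independent set of the same size. Both comparisons come from changing one constraint at a time, and they reach bounds that 3-wise independence cannot. They determine the exact accuracy of WISH and SWITCH, and show that on large sets the shape accounts for less than 2% of the error factor.

Counters that enumerate a bucket depend on the events $X_S\le t$ for $t\ge1$. Lemma 3 bounds the generating function of $X_S$, but it does not identify the extremal sets for these events. That question remains open.

## Appendix: Proof of Lemma 4

Let $a_0,a_1,\dots$ be the columns of $A$, extended to an infinite sequence of independent uniform vectors.

**Monotonicity.** Hash $I_{2s}$ to $m+1$ bits and condition on $a_0$. If $a_0=0$, the miss probability is $Q_{m+1}(s)\ge Q_m(s)$. If $a_0\ne0$, passing to the quotient by $a_0$ shows that it is $Q_m(s)$. Hence $Q_{m+1}(2s)\ge Q_m(s)$.

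**Part 1.** Let $\pi(x)=\Pr[h(x)\notin h(I_x)]$. Since $b$ is uniform,

$$1-Q_m(s)=2^{-m}\,\mathbb E|h(I_s)|=2^{-m}\sum_{x<s}\pi(x).\tag{6}$$

A union bound gives $\max(0,1-x2^{-m})\le\pi(x)\le1$. Part 1 follows by taking limits.

**An exact formula.** Call $k$ a *pivot* if $a_k$ is outside the span of the earlier columns. We have $x\oplus v<x$ exactly when $x$ has a 1 at the top bit of $v$. So $h(x)\notin h(I_x)$ exactly when every position where $x$ has a 1 is a pivot.

The distribution of the pivots is the classical count of echelon forms [15]. Almost surely the set $P$ of pivots has size $m$. At rank $r$, the next column is a pivot with probability $1-2^{r-m}$. Multiplying these probabilities and their complements shows that, for every $m$-set $K$,

$$\Pr[P=K]=\frac1{g_m}\prod_{k\in K}2^{-k},\qquad\text{where }g_m=\frac{2^{-\binom m2}}{\prod_{j=1}^m(1-2^{-j})}.$$

These probabilities sum to 1, so $G(y)=\prod_{k\ge0}(1+2^{-k}y)$ equals $\sum_mg_my^m$. Consequently,

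$$\pi(x)=\frac1{g_m}\,[y^m]\Bigl(G(y)\prod_{k:\,x[k]=1}\frac y{y+2^k}\Bigr).$$

Substitute $y=2^mz$, and define a linear functional on power series by

$$\mathcal L_m[z^j]=2^{-jm}\frac{g_{m-j}}{g_m}=2^{-j(j+1)/2}\prod_{i=0}^{j-1}(1-2^{i-m}),$$

with value 0 for $j>m$. Then $\pi(x)=\mathcal L_m\bigl[\prod_{k:\,x[k]=1}z/(z+2^{k-m})\bigr]$.

Write $s=2^{k_1}+\dots+2^{k_r}$ with $k_1>\dots>k_r$, and put $u_i=2^{k_i-m}$. Group the integers $x<s$ by the highest position $k_i$ at which they differ from $s$. In each group the lower bits are free, and summing over them gives the telescoping product

$$2^{-m}\prod_{k=0}^{k_i-1}\Bigl(1+\frac z{z+2^{k-m}}\Bigr)=u_i\,\frac{z+2^{-m-1}}{z+u_i/2}.$$

Thus (6) becomes

$$1-Q_m(s)=\sum_{i=1}^ru_i\,\mathcal L_m\Bigl[\frac{z+2^{-m-1}}{z+u_i/2}\prod_{l<i}\frac z{z+u_l}\Bigr].\tag{7}$$

Fix the $u_i$ and let $m\to\infty$. The Taylor coefficients grow at most geometrically, uniformly in $m$, so dominated convergence applies. With $\mathcal L[z^j]=2^{-j(j+1)/2}$, we obtain

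$$1-\Phi(u_1+\dots+u_r)=\sum_{i=1}^ru_i\,\mathcal L\Bigl[\frac z{z+u_i/2}\prod_{l<i}\frac z{z+u_l}\Bigr].\tag{8}$$

**Part 2.** Put

$$\theta(u)=\mathcal L\Bigl[\frac z{z+u}\Bigr]=\sum_{j\ge1}(-1)^{j-1}2^{-j(j+1)/2}u^{-j}.$$

Shifting the index gives $u\,\theta(u/2)=1-\theta(u)$. The case $r=1$ of (8) therefore says that $\Phi(u)=\theta(u)$.

**Part 3.** For distinct positive $v_i$, partial fractions give

$$\mathcal L\Bigl[\prod_i\frac z{z+v_i}\Bigr]=\sum_i\theta(v_i)\prod_{l\ne i}\frac{v_i}{v_i-v_l}.$$

The values of $\theta$ at powers of two follow from $\theta(1)=0.38967848195\ldots$ and the identity in Part 2. Take

$$\lambda_0=\frac{181}{256}=\frac12+\frac18+\frac1{16}+\frac1{64}+\frac1{256}.$$

To six decimal places, the five terms of (8) are $0.389678$, $0.070413$, $0.031081$, $0.007350$ and $0.001811$. Hence $0.00033<1/2-\Phi(\lambda_0)<0.00034$.

Since $\Phi(0)=1$, Part 1 shows that $\lambda^*$ exists, is unique, and satisfies

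$$0.00033<\lambda_0-\lambda^*<\frac{0.00034}{1-\lambda_0}<0.0012.$$

This gives $0.7058<\lambda^*<0.7068$. ∎
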